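\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremrep}{Theorem~\ref{thm:main}}
\newtheorem*{corollaryrep}{Corollary~\ref{cor:rate}}

\newcommand{\T}{t_{\max}}
\newcommand{\Cb}{C_b(X)}
\newcommand{\emp}[1]{\hat\mu^{(n)}_{#1}}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\maxerr}{\sup_{0\le t\le\T}\big|\emp{t}(\varphi)-b_t(\varphi)\big|}

\title{Consistency of Neural Bayesian Filtering by Tracking Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample-based filter is useful as an approximation of Bayes' rule only if its estimates approach the posterior as the sample grows.
Standard proofs of this property treat each estimate as a ratio of random sums and control the numerator, the denominator, and their quotient.
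Solinas et al.\ take this route to prove almost sure consistency of \emph{Neural Bayesian Filtering} (NBF), which draws its particles from a learned embedding.
We give a shorter proof of their theorem under the same assumptions.
It tracks only the \emph{sign} of an estimate, which does not depend on the denominator.
A wrong sign at one step requires either one of finitely many wrong signs at the step before, or an event covered by Hoeffding's inequality.
The induction is therefore a single union bound, and it needs no limit theorem for importance sampling and no estimate of a ratio.
It also shows that an error of any fixed size has probability exponentially small in the number of particles.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Estimating a hidden state from noisy observations usually means replacing the posterior with a finite weighted sample.
Each sample is built from the one before it, so a convergence proof must follow the error through every update.

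Two kinds of argument are common for particle filters.
The first writes the filter as a composition of continuous maps and sampling steps, and shows that each preserves almost sure weak convergence \citep{crisan2002survey}.
The second carries a deviation inequality from step to step \citep{douc2005moderate,douc2011sequential}.
Both spend much of their effort on normalization: they show that the average weight approaches a positive limit, and then pass the errors through a quotient.

Neural Bayesian Filtering (NBF) replaces resampling with a learned encoder and generator \citep{solinas2025neural}, and has since been used inside a planner \citep{solinas2026belief}.
Its main guarantee is almost sure consistency over a finite horizon, provided that encoding and decoding is exact and weakly continuous at the true beliefs \citep[Theorem~4.2]{solinas2025neural}.
The original proof, which is the only one we know of, develops a strong law for self-normalized importance sampling with random proposals.
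It then splits the error in two, controls a ratio for each part, and recovers weak convergence from a countable class of test functions.

We prove the same theorem with a different induction hypothesis: \emph{if a test function has negative posterior mean, then its estimate is negative except with exponentially small probability.}
This hypothesis passes through an update because (i) normalization does not change a sign, (ii) weak continuity reduces each condition on the generator to finitely many signs at the previous step, and (iii) a sum of bounded i.i.d.\ terms with negative mean is rarely nonnegative.
Shifting the test function by a constant turns the statement about signs into consistency.
The whole argument fits on a page (Appendix~\ref{app:proofs}).

\section{Background}
\label{sec:bg}

\subsection{Filtering with Embeddings}
Let $X$ be the state space and $\Cb$ the bounded continuous real functions on it.
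For a Borel probability measure $P$ on $X$, write $P(f)\defeq\int f\,dP$.
We fix a horizon $\T$, observations $y^{(1)},\dots,y^{(\T)}$, a policy $\pi$, and an initial belief $b_0$.

The update from step $t$ to step $t+1$ uses a proposal kernel $\tilde T_t(dx'\mid x)$ and an importance weight $W_t(x,x')$, both of which may depend on $y^{(t+1)}$.
They are tied to the transition $T$ and the likelihood $\mathcal Y$ by
$W_t(x,x')\,\tilde T_t(dx'\mid x)=\mathcal Y(y^{(t+1)}\mid x,x')\,T(dx'\mid x,\pi)$.
Define
\[
K_tf(x)\defeq\int W_t(x,x')\,f(x')\,\tilde T_t(dx'\mid x),
\qquad Z_t\defeq b_t(K_t1).
\]
In this notation, Bayes' rule for the \emph{belief states} $b_t$ reads
\begin{equation}\label{eq:bayes}
b_t(K_tf)=Z_t\,b_{t+1}(f).
\end{equation}

NBF uses a generative distribution embedding \citep{fishman2025generative}, which consists of an encoder $\mathcal E$ and a generator $\mathcal G$.
Only their composition $\Phi(P)\defeq\mathcal G(\mathcal E(P))$, a measurable map from distributions to distributions, matters here.
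The filter starts from the empirical measure $\emp{0}$ of $n$ i.i.d.\ draws from $b_0$.
Given everything drawn through step $t$, it draws $n$ i.i.d.\ pairs and forms the next measure:
\begin{equation}\label{eq:nbf}
x_i\sim\Phi(\emp{t}),\qquad
x_i'\sim\tilde T_t(\cdot\mid x_i),\qquad
w_i\defeq W_t(x_i,x_i'),\qquad
\emp{t+1}\defeq\frac{\sum_{i}w_i\,\delta_{x_i'}}{\sum_{i}w_i}.
\end{equation}
Its estimate of $b_t(\varphi)$ is $\emp{t}(\varphi)$.
This is Algorithm~1 of \citet{solinas2025neural}.
That algorithm leaves open what happens when all the weights are zero, and we allow any measurable rule for choosing a probability measure $\emp{t+1}$ in that case.
The runs for different $n$ share a probability space and may depend on each other in any way.

\subsection{Convergence of Particle Methods}
\textbf{Continuity arguments} \citep{crisan2002survey} combine a strong law for the sampling step with continuity of the prediction and Bayes maps.
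A countable convergence-determining class lifts convergence of individual test functions to weak convergence of the random measure.

\textbf{Deviation inequalities} \citep{douc2005moderate,douc2011sequential} apply Hoeffding's inequality conditionally on the past, as we do and as \citet{solinas2025neural} do.
\citet{douc2005moderate} then expand a difference of two ratios, and \citet[Lemma~4]{douc2011sequential} use a separate Hoeffding inequality for ratios.
For more general dynamics on measures, \citet{delmoral1998measure} passes errors through the update using finitely many test functions, and \citet{delmoral1998large} prove large deviation principles.
These works are the closest in method to ours.

\textbf{Sign arguments} are also classical.
Replacing a statement about a ratio $A/B$ with one about $A-rB$ is the device of \citet{fieller1954some}.
Reducing a deviation event to finitely many half-spaces is standard in upper bounds of Cram\'er and Sanov type \citep{dembo1998large}.
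Our contribution is to use these half-spaces as the induction hypothesis of the filter, which removes normalization from the analysis.

\section{Tracking Signs}
\label{sec:signs}
Signs of expectations are enough to describe the weak topology.
By definition, every weak neighborhood of a distribution $b$ contains a set given by finitely many conditions $|P(h)-b(h)|<\eta$, with $h\in\Cb$ and $\eta>0$.
Such a condition says that $P(f)<0$ for the two functions $f=\pm(h-b(h))-\eta$, both of which have $b(f)<0$.
Hence every weak neighborhood of $b$ contains a set
\begin{equation}\label{eq:signs}
\{P: P(f_1)<0,\dots,P(f_m)<0\},
\qquad\text{where } f_j\in\Cb \text{ and } b(f_j)<0 \text{ for all } j.
\end{equation}
Weak continuity means continuity in this topology.\footnote{For Polish $X$ the weak topology is metrizable \citep[Theorem~II.6.2]{parthasarathy1967probability}, so defining continuity at a point by sequences gives the same notion.}

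Signs are also easy to follow through an update.
By Eq.~\ref{eq:bayes}, the true value $b_{t+1}(f)$ has the sign of $b_t(K_tf)$.
By Eq.~\ref{eq:nbf}, the estimate $\emp{t+1}(f)$ is negative whenever $\sum_iw_if(x_i')$ is, however small the total weight may be.

\subsection{Convergence of NBF}
\label{sec:convergence}
We keep the three assumptions of \citet{solinas2025neural}, written in our notation:
\begin{enumerate}
\item[(A1)] \emph{Spaces.} The state and observation spaces are Polish.
\item[(A2)] \emph{Embedding.} The encoder is defined on probability measures and reads a weighted set as its weighted empirical measure.
For each $t\le\T$, $\Phi(b_t)=b_t$ and $\Phi$ is weakly continuous at $b_t$.
\item[(A3)] \emph{Weights and proposals.} For each $t<\T$:
\begin{enumerate}
\item[(i)] $W_t$ is continuous and $0\le W_t\le W_{\max}<\infty$;
\item[(ii)] $Z_t>0$;
\item[(iii)] $x_k\to x$ implies $\tilde T_t(\cdot\mid x_k)\to\tilde T_t(\cdot\mid x)$ weakly.
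\end{enumerate}
\end{enumerate}

\begin{theorem}[NBF Consistency]\label{thm:main}
Assume (A1)--(A3) and let $\varphi\in\Cb$.
For every $\epsilon>0$ there are constants $C,c>0$ such that, for all $n$,
\[
\Pr\Big(\maxerr\ge\epsilon\Big)\le Ce^{-cn}.
\]
In particular, $\maxerr\to0$ almost surely as $n\to\infty$.
\end{theorem}

The last sentence is Theorem~4.2 of \citet{solinas2025neural}.
For completeness we also recover their Corollary~4.3, which gives a rate under an extra hypothesis.
Both proofs are in Appendix~\ref{app:proofs}.

\begin{corollary}[NBF Convergence Rate]\label{cor:rate}
Assume (A1)--(A3), and assume that $\Phi(\emp{t})(g)-\emp{t}(g)=O_p(n^{-1/2})$ for all $t\le\T$ and $g\in\Cb$.
Then $\maxerr=O_p(n^{-1/2})$ for every $\varphi\in\Cb$.
\end{corollary}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}
Our proof shares three elementary ingredients with the original: Hoeffding's inequality, the Borel--Cantelli lemma, and the continuity of $K_tf$.
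It replaces the following steps with Eq.~\ref{eq:signs} and a union bound.

\paragraph{Controlling a ratio.}
The original strong law \citep[Lemma~A.2]{solinas2025neural} treats the numerator and the denominator separately, bounds the denominator away from zero, and expands the error of the quotient.
Adapting the arguments of \citet{crisan2002survey} or \citet{douc2011sequential} to NBF would keep this step, as continuity of the Bayes map or as an inequality for ratios.
Our induction bounds one tail of one sum.

\paragraph{Splitting the error.}
The original proof introduces the exact Bayes update of the generator's random distribution, and compares it with both the estimate and the true belief.
We need no intermediate posterior, since it is enough for one conditional mean to lie below a fixed negative number.

\paragraph{Recovering weak convergence.}
Before they can apply a continuous map, continuity arguments must collect the null sets of a countable convergence-determining class, and they must do so at every step.
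We apply the definition of continuity at the deterministic point $b_t$, and pass to almost sure convergence once, after the induction is over.

\section{Limitations}
\label{sec:limitations}
We inherit the exactness assumption in (A2), so the theorem does not address the approximation error of a trained model.
The constants $C$ and $c$ depend on $\varphi$, $\epsilon$, the horizon, the model and observations, and the neighborhoods that the continuity of $\Phi$ supplies.
They are not explicit, and the number of signs involved can multiply at every step.
For ordinary particle filters, the inequalities of \citet{douc2011sequential} say more, since they cover bounded measurable test functions and give the dependence on $\epsilon$.

The simplification concerns Theorem~\ref{thm:main}.
Our proof of Corollary~\ref{cor:rate} is a condensed form of the usual ratio argument.

\section{Conclusion}
\label{sec:concl}
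NBF is consistent because it gets the sign of each nonzero posterior expectation right with high probability.
Bayes' rule and self-normalization both preserve signs, and a weakly continuous embedding needs only finitely many of them to be right at the previous step.
The proof uses nothing about $\Phi$ beyond (A2), so it covers any filter that regenerates i.i.d.\ particles through such a map, including the particle filter with multinomial resampling, where $\Phi$ is the identity.

\newpage
\appendix
\section{Proofs}
\label{app:proofs}
We use the inequality of \citet[Theorem~2]{hoeffding1963probability} in this form: if $\xi_1,\dots,\xi_n$ are i.i.d.\ in $[-M,M]$ with mean at most $-\delta<0$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\sum_{i}\xi_i\ge0\Big)\le e^{-n\delta^2/(2M^2)}.
\end{equation}
We also use, as \citet{solinas2025neural} do, that $K_tf\in\Cb$ whenever $f\in\Cb$.
Boundedness follows from (A3-i).
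For continuity, let $x_k\to x$.
Products of weakly convergent probability measures on separable metric spaces converge weakly \citep[Theorem~2.8]{billingsley1999convergence}, so (A3-iii) gives $\delta_{x_k}\otimes\tilde T_t(\cdot\mid x_k)\to\delta_x\otimes\tilde T_t(\cdot\mid x)$.
Integrating the bounded continuous function $(u,u')\mapsto W_t(u,u')f(u')$ gives $K_tf(x_k)\to K_tf(x)$.

\begin{theoremrep}[NBF Consistency]
Assume (A1)--(A3) and let $\varphi\in\Cb$.
For every $\epsilon>0$ there are constants $C,c>0$ such that $\Pr\big(\maxerr\ge\epsilon\big)\le Ce^{-cn}$ for all $n$.
In particular, $\maxerr\to0$ almost surely as $n\to\infty$.
\end{theoremrep}

\begin{proof}
Call a sequence \emph{exponentially small} if it is at most $Ce^{-cn}$ for some $C,c>0$.
Finite sums of such sequences are exponentially small.
We show by induction on $t\le\T$ that
\begin{equation}\label{eq:claim}
\Pr\big(\emp{t}(f)\ge0\big)\text{ is exponentially small for every } f\in\Cb \text{ with } b_t(f)<0.
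\end{equation}

\paragraph{Base case.}
At $t=0$ the particles are i.i.d.\ from $b_0$, so this is Eq.~\ref{eq:hoeffding}.

\paragraph{Inductive step.}
Let $f\in\Cb$ with $b_{t+1}(f)<0$.
By Eq.~\ref{eq:bayes} and (A3-ii), $b_t(K_tf)<-\delta$ for some $\delta>0$.
By (A2), the map $P\mapsto\Phi(P)(K_tf)$ is continuous at $b_t$ with value $b_t(K_tf)$, so it stays below $-\delta$ on a neighborhood of $b_t$.
Eq.~\ref{eq:signs} then gives fixed functions $f_1,\dots,f_m\in\Cb$ with $b_t(f_j)<0$ such that
\[
P(f_1)<0,\ \dots,\ P(f_m)<0
\quad\Longrightarrow\quad
\Phi(P)(K_tf)<-\delta.
\]
Given the draws through step $t$, the terms $w_if(x_i')$ are i.i.d., bounded in absolute value by $M\defeq W_{\max}\|f\|_\infty$, and have mean $\Phi(\emp{t})(K_tf)$.
So Eq.~\ref{eq:hoeffding} applies to them conditionally, unless $\emp{t}(f_j)\ge0$ for some $j$.
If their sum is negative, then the weights are not all zero and $\emp{t+1}(f)<0$.
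Therefore
\begin{equation}\label{eq:union}
\Pr\big(\emp{t+1}(f)\ge0\big)
\le\Pr\Big(\sum_iw_if(x_i')\ge0\Big)
\le e^{-n\delta^2/(2M^2)}+\sum_{j=1}^m\Pr\big(\emp{t}(f_j)\ge0\big).
\end{equation}
The right side is exponentially small by the induction hypothesis, which proves Eq.~\ref{eq:claim}.

\paragraph{From signs to estimates.}
Apply Eq.~\ref{eq:claim} to the two functions $f=\pm(\varphi-b_t(\varphi))-\epsilon$ for each $t\le\T$.
Adding these $2(\T+1)$ bounds gives the stated inequality.
It is summable in $n$, so the Borel--Cantelli lemma with $\epsilon=1,\frac12,\frac13,\dots$ gives almost sure convergence.
\end{proof}

For $f=-1$, the middle term of Eq.~\ref{eq:union} is the probability that all the weights vanish.
Almost surely, then, the rule chosen for that case is used for only finitely many $n$.

\begin{corollaryrep}[NBF Convergence Rate]
Assume (A1)--(A3), and assume that $\Phi(\emp{t})(g)-\emp{t}(g)=O_p(n^{-1/2})$ for all $t\le\T$ and $g\in\Cb$.
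Then $\maxerr=O_p(n^{-1/2})$ for every $\varphi\in\Cb$.
\end{corollaryrep}

\begin{proof}
Write $A_n\approx B_n$ when $A_n-B_n=O_p(n^{-1/2})$.
Since the horizon is finite, it suffices to show by induction on $t$ that $\emp{t}(f)\approx b_t(f)$ for all $f\in\Cb$.
Chebyshev's inequality gives the case $t=0$.
If the claim holds at $t$, then for every $f\in\Cb$,
\[
\frac1n\sum_iw_if(x_i')
\approx\Phi(\emp{t})(K_tf)
\approx\emp{t}(K_tf)
\approx b_t(K_tf)
=Z_t\,b_{t+1}(f).
\]
The first step is Chebyshev's inequality with conditional variance at most $W_{\max}^2\|f\|_\infty^2/n$, the second is the added assumption, and the third is the induction hypothesis.
Taking $f=1$ shows that $\frac1n\sum_iw_i>Z_t/2$ with probability tending to one.
For any $\varphi\in\Cb$, taking $f=\varphi-b_{t+1}(\varphi)$ shows that $\frac1n\sum_iw_if(x_i')\approx0$.
Dividing the latter average by the former gives $\emp{t+1}(\varphi)\approx b_{t+1}(\varphi)$.
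\end{proof}

\end{document}
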